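# Predicting Functions on Randomly Drawn Points When the Target Class Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler, Littlestone, and Warmuth showed that a target from a known class of VC dimension $d$ can be predicted at trial $t$ with mistake probability at most $d/t$. We remove the assumption that the class is known, and determine the cost of doing so. Given classes $F_j$ of VC dimensions $d_j$, weights $w_j$ of total at most one, and $0<\beta<1$, we construct a single strategy whose mistake probability on every target in $F_j$ is at most

$$\frac1t\cdot\frac{d_j\ln(1/\beta)+\ln(1/w_j)}{2\ln\big(2/(1+\beta)\big)}.$$

For every $\beta$, neither coefficient can be lowered without raising the other. For a union of $N$ classes of dimension $d$ we obtain $\big(d+\sqrt{d\ln N}+\frac12\log_2N\big)/t$, in which all three constants are optimal. The proof rests on a new isoperimetric inequality for the 1-inclusion graph, valid for every finite label set.

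## 1. INTRODUCTION

Let $f$ be an unknown $\{0,1\}$-valued function on a domain $X$. A prediction strategy sees the values of $f$ at $t-1$ independent random points and must guess its value at one more point from the same distribution. Suppose $f$ belongs to a known class $F$. The main theorem of Haussler, Littlestone, and Warmuth [HLW94, Theorem 2.3] then gives a strategy that errs with probability at most

$$\frac{\operatorname{maxdens}_t(F)}{t}\le\frac{\operatorname{VCdim}(F)}{t}.\tag{1}$$

Here $\operatorname{maxdens}_t(F)$ is the largest ratio of edges to nodes in a subgraph of a 1-inclusion graph of $F$. Li, Long, and Srinivasan [LLS01] showed that the constant 1 multiplying the VC dimension cannot be reduced in general.

Often the learner knows only that $f$ lies in one of many classes. For instance, it may not know which features are relevant. One can apply (1) to the union of the candidates, but a union of just two classes of dimension $d$ can have dimension $2d+1$. A countable union can have infinite dimension. Moreover, this approach charges a simple target for the complexity of all the other candidates. We prove a sharp form of (1) for this situation.

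### Summary of Results

Our main result (Theorem 2.1) applies to any countable family of classes $F_j$ with positive weights satisfying $\sum_jw_j\le1$. For each $0<\beta<1$ it gives one strategy that, for every $j$, every $f\in F_j$, every distribution, and every $t$, errs with probability at most

$$\frac1t\cdot\frac{\operatorname{maxdens}_t(F_j)\ln(1/\beta)+\ln(1/w_j)}{2\ln\big(2/(1+\beta)\big)}.\tag{2}$$

Like (1), this holds even for a random permutation of a fixed sequence of points. With one class and $\beta\to1$, it becomes (1).

For a union of $N$ classes of VC dimension at most $d$, tuning $\beta$ gives (Corollary 2.1)

$$\frac{d+\sqrt{d\ln N}+\frac12\log_2N}{t}.\tag{3}$$

Thus the bound $d/t$ survives, with leading constant 1, even when there are $e^{o(d)}$ candidate classes. We also show that a whole nested sequence of classes needs only one weight (Theorem 2.2).

In Section 3 we prove matching lower bounds for independent random points, against all strategies. They show that the coefficients in (2) form the exact trade-off curve between dimension and weight.

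### Overview of Methods Used in Main Result

A flow argument reduces the problem to counting edges in sets $U$ of nodes of the 1-inclusion graph. The difficulty is that an edge may join nodes from different classes. The density bounds for the separate classes say nothing about such edges.

We therefore work with a quantity that behaves well under unions. Retain each point with probability $\beta$, and let $g_\beta(U)$ be the expected number of distinct restrictions of members of $U$ to the retained points. A class of density $d$ satisfies $g_\beta(U)\ge\beta^d|U|$ for each of its subsets. Since $g_\beta$ is monotone, these inequalities can be averaged over classes.

The key step (Lemma 2.2) goes in the opposite direction: if no subset of $U$ shrinks much under random restriction, then $U$ has few edges. We prove it by following the optimum of a concave maximization problem as the retention probability falls from 1 to $\beta$.

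### Relation to Other Work

The bound (1) has been developed in several directions. Rubinstein, Bartlett, and Rubinstein [RBR09] sharpened it by a lower order term. Aden-Ali et al. [ACSZ23] derived optimal confidence bounds from it. Pabbaraju [P26] extended it to many labels, with the DS dimension replacing the VC dimension. Qian and Xu [QX26] and Mathiasen, Qian, and Zhivotovskiy [MQZ26] gave leave-one-out bounds for arbitrary labels. These results concern one known class.

For a union of $N$ classes, the best earlier bounds we know of come from two standard arguments.

The first bounds the VC dimension of the union. If the union shatters $n$ points, Sauer's lemma gives $2^n\le N\beta^{-d}(1+\beta)^n$. Substituting the resulting bound on $n$ into (1) yields exactly twice the bound (2) with dimension $d$ and weight $1/N$.

The second trains one predictor per class on a fraction $1-\gamma$ of the sample. It combines these predictors on the remainder, using the algorithm of [CFHHSW97]. Up to rounding, this gives $1/t$ times

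$$\frac d{1-\gamma}+\sqrt{\frac{d\ln N}{\gamma(1-\gamma)}}+\frac{\log_2N}{2\gamma}.$$

Every term is larger than its counterpart in (3). When $\ln N=o(d)$, the best $\gamma$ leaves an excess over $d$ of order $d^{2/3}(\ln N)^{1/3}$.

The constants in (2) are those of on-line prediction with expert advice [V90, LW94, CFHHSW97, V98], with the dimension of a class in place of the loss of an expert. Those theorems do not apply directly, because a class of finite VC dimension need not have a finite on-line mistake bound. The case $d=0$ of (3) corresponds to the edge-isoperimetric inequality for the cube [Ha64].

Several of our tools are borrowed. The flow network is from [HLW94], and capacities that vary with the node appear in [Lo99, ADDST24]. Random restrictions were combined with the density bound in [H95]. The derivative identity in Lemma 2.1 is used in [SST26], and Zou [Z26] obtains a leave-one-out bound by integrating along a noise rate. Our maximization problem is dual to finding a lexicographically optimal base of a polymatroid [F80]. The main new ingredient is Lemma 2.2.

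*General Notation.* The label set $Y$ is finite, and it is $\{0,1\}$ whenever the VC dimension is mentioned. For a set $U$ of functions, $\Pi_U(A)$ denotes the set of their restrictions to $A$. Throughout, $0<\beta<1$ and
$$c=\frac2{1+\beta}.$$
When $X$ is uncountable, statements about independent random points are subject to the usual measurability assumptions, as in [HLW94]. The permutation bounds need no such assumptions.

## 2. DEFINITIONS AND MAIN RESULTS FOR PREDICTION STRATEGIES

### The Permutation Mistake Bound

We use the performance measures of [HLW94].

**Definition.** For a possibly randomized strategy $Q$, let $\mathbf M^t_{Q,f}(x_1,\dots,x_t)$ be the probability that $Q$ mispredicts $f(x_t)$ after seeing the values of $f$ at $x_1,\dots,x_{t-1}$. Let $\hat{\mathbf M}_{Q,f}(t)$ be the supremum of its expectation under $P^t$, over all distributions $P$ on $X$. The *permutation mistake bound* is

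$$\hat{\hat{\mathbf M}}_{Q,f}(t)=\sup_{x_1,\dots,x_t}\frac1{t!}\sum_\pi\mathbf M^t_{Q,f}(x_{\pi(1)},\dots,x_{\pi(t)}),$$

where $\pi$ ranges over all permutations. Replacing $f$ by a class $F$ denotes the supremum over $f\in F$.

Since $P^t$ is invariant under permutations, $\hat{\mathbf M}_{Q,f}(t)\le\hat{\hat{\mathbf M}}_{Q,f}(t)$.

### Random Restrictions of the 1-Inclusion Graph

**Definition.** Let $S$ be finite and $U\subseteq Y^S$. We call the elements of $U$ *nodes*. For $A\subseteq S$, an *$A$-cell* of $U$ is an equivalence class of nodes under agreement on $A$. An *$x$-line* is an $(S\setminus\{x\})$-cell. Put

$$e(U)=\sum_{x\in S}\ \sum_{x\text{-lines }L}(|L|-1)=\sum_{x\in S}\big(|U|-|\Pi_U(S\setminus\{x\})|\big).$$

For a nonempty class $F$, let $\operatorname{maxdens}_t(F)$ be the maximum of $e(U)/|U|$ over all sets $S\subseteq X$ of at most $t$ points and all nonempty $U\subseteq\Pi_F(S)$.

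For binary labels, $e(U)$ is the number of edges of the 1-inclusion graph on $U$, and $\operatorname{maxdens}_t(F)\le\operatorname{VCdim}(F)$ by [HLW94, Lemma 2.4]. For general $Y$, $\operatorname{maxdens}_t(F)$ is at most the DS dimension of $F$ [P26, Theorem 1].

**Definition.** A *$\theta$-random subset* of a finite set contains each element independently with probability $\theta$. For $U\subseteq Y^S$, let
$$g_\theta(U)=E\,|\Pi_U(A)|,$$
where $A$ is a $\theta$-random subset of $S$.

Clearly $g_\theta(U')\le g_\theta(U)$ when $U'\subseteq U$. We will twice use the standard identity

$$\frac d{d\theta}E\,h(A)=\sum_{x\in S}E\big[h(A\cup\{x\})-h(A\setminus\{x\})\big],\tag{4}$$

valid for any function $h$ on subsets of $S$. It follows by giving each point its own inclusion probability and applying the chain rule.

**Lemma 2.1.** *If $|S|\le t$, $U\subseteq\Pi_F(S)$, and $\operatorname{maxdens}_t(F)\le d$, then $g_\beta(U)\ge\beta^d|U|$.*

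*Proof.* Assume $U\ne\emptyset$. The bracket in (4) is independent of the event $x\in A$, so

$$\theta\frac d{d\theta}g_\theta(U)=E\sum_{x\in A}\big(|\Pi_U(A)|-|\Pi_U(A\setminus\{x\})|\big)=E\,e(\Pi_U(A))\le d\,g_\theta(U).$$

Divide by $\theta g_\theta(U)$, integrate from $\beta$ to 1, and use $g_1(U)=|U|$. ∎

The next lemma is the isoperimetric inequality on which everything else depends.

**Lemma 2.2.** *Let $U\subseteq Y^S$, and let $W:U\to(0,\infty)$ satisfy*

$$\sum_{v\in U'}W(v)\le g_\beta(U')\qquad\text{for every }U'\subseteq U.\tag{5}$$

*Then*
$$e(U)\le\frac1{2\ln c}\sum_{v\in U}\ln\frac1{W(v)}.$$

*Proof.* Assume $U\neq\emptyset$. For $a\in(0,\infty)^U$, $A\subseteq S$, and $0\le\theta\le1$, define

$$M_A(a)=\sum_{A\text{-cells }Z}\ \max_{v\in Z}a(v),\qquad G_\theta(a)=E\,M_A(a),$$

where $A$ is $\theta$-random in the expectation. Define also

$$\Psi_\theta(a)=\sum_{v\in U}\big(1+\ln a(v)\big)-G_\theta(a),\qquad\Phi(\theta)=\sup_a\Psi_\theta(a).$$

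We will show that

$$2e(U)\ln c\ \le\ \Phi(\beta)\ \le\ \sum_{v\in U}\ln\frac1{W(v)}.\tag{6}$$

*Step 1: the upper bound in* (6). Let $U_s=\{v:a(v)>s\}$. The number of $A$-cells whose maximum exceeds $s$ is $|\Pi_{U_s}(A)|$. Hence by (5),

$$G_\beta(a)=\int_0^\infty g_\beta(U_s)\,ds\ge\int_0^\infty\sum_{v\in U_s}W(v)\,ds=\sum_{v\in U}a(v)W(v).$$

The upper bound follows from $1+\ln a(v)-a(v)W(v)\le\ln(1/W(v))$.

*Step 2: the derivative of $\Phi$.* The function $G_\theta$ is convex, so $\Psi_\theta$ is strictly concave. Since $G_\theta(a)\ge\max_va(v)$, we have

$$\Psi_\theta(a)\le\sum_{v\in U}\Big(1+\ln a(v)-\frac{a(v)}{|U|}\Big).$$

The right side tends to $-\infty$ if any coordinate tends to $0$ or $\infty$. On the other hand, $\Psi_\theta(1,\dots,1)\ge0$. Thus there is a unique maximizer $a_\theta$, and it lies in a compact subset of $(0,\infty)^U$ that does not depend on $\theta$.

The function $G_\theta(a)$ is a polynomial in $\theta$ with coefficients continuous in $a$. The envelope theorem [D67] therefore shows that $\Phi$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with

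$$-\Phi'(\theta)=\frac{\partial G_\theta}{\partial\theta}(a_\theta).$$

Since $G_1(a)=\sum_va(v)$, we have $\Phi(1)=0$. Since $G_\theta(sa)=sG_\theta(a)$ and $s\mapsto\Psi_\theta(sa_\theta)$ is maximized at $s=1$, we also have $G_\theta(a_\theta)=|U|$.

Fix $0<\theta<1$ and write $a=a_\theta$. For $x\in S$, let $B$ be a $\theta$-random subset of $S\setminus\{x\}$, and put

$$G_x^-=E\,M_B(a),\qquad G_x^+=E\,M_{B\cup\{x\}}(a).$$

Then $\theta G_x^++(1-\theta)G_x^-=G_\theta(a)=|U|$. By (4),

$$-\Phi'(\theta)=\sum_{x\in S}(G_x^+-G_x^-)=\sum_{x\in S}\frac{|U|-G_x^-}{\theta}.\tag{7}$$

*Step 3: a perturbation along the $x$-lines.* Fix $x\in S$. We claim that

$$G_x^-\le\sum_{x\text{-lines }L}\frac{|L|}{\theta|L|+1-\theta}.\tag{8}$$

Call a node a *top node* if it maximizes $a$ within its $x$-line. Let $k_L$ be the number of top nodes in the line $L$, and set

$$\lambda_L=\frac1{\theta k_L+1-\theta}.$$

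Form $a^\varepsilon$ by multiplying the value of each top node of each line $L$ by $1-\varepsilon\lambda_L$, leaving the other values unchanged. Take $\varepsilon>0$ small enough that all values stay positive and all strict inequalities between values are preserved.

Fix $B\subseteq S\setminus\{x\}$ and a $B$-cell $Z$, and let $m=\max_Za$. The cell $Z$ is a union of $x$-lines, so every node of $Z$ with value $m$ is a top node. Among the lines in $Z$ that contain such a node, choose a line $L$ with the smallest $\lambda_L$. Then

$$\max_Za^\varepsilon=m(1-\varepsilon\lambda_L).$$

The $k_L$ top nodes of $L$ have distinct labels at $x$. They therefore lie in $k_L$ different $(B\cup\{x\})$-cells contained in $Z$. Each of these cells has maximum $m$ under $a$, and maximum at most $m(1-\varepsilon\lambda_L)$ under $a^\varepsilon$. No cell has its maximum increased. Hence the contribution of $Z$ to $\theta M_{B\cup\{x\}}+(1-\theta)M_B$ decreases by at least

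$$\varepsilon m\lambda_L(\theta k_L+1-\theta)=\varepsilon m.$$

Summing over $Z$ and averaging over $B$ gives $G_\theta(a^\varepsilon)\le G_\theta(a)-\varepsilon G_x^-$. By the optimality of $a$,

$$0\ge\Psi_\theta(a^\varepsilon)-\Psi_\theta(a)\ge\sum_Lk_L\ln(1-\varepsilon\lambda_L)+\varepsilon G_x^-.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $G_x^-\le\sum_Lk_L\lambda_L$. The function $k\mapsto k/(\theta k+1-\theta)$ is increasing and $k_L\le|L|$, so (8) follows.

*Step 4: integration.* The $x$-lines partition $U$, so (8) gives

$$\frac{|U|-G_x^-}{\theta}\ge\sum_{x\text{-lines }L}\frac{|L|(|L|-1)}{\theta|L|+1-\theta}\ge\frac2{1+\theta}\sum_{x\text{-lines }L}(|L|-1).$$

The last step uses the same monotonicity for lines with $|L|\ge2$. By (7), $-\Phi'(\theta)\ge2e(U)/(1+\theta)$. Integrating from $\beta$ to 1 gives the lower bound in (6). ∎

*Remark.* Equality holds for the cube $U=\{0,1\}^S$ with $W\equiv c^{-|S|}$. Condition (5) is satisfied there because $|\Pi_{U'}(A)|\ge2^{|A|-|S|}|U'|$.

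### Prediction Strategies for Weighted Families of Classes

We now turn edge counts into predictions.

**Lemma 2.3.** *Let $V\subseteq Y^S$ and $b:V\to[0,\infty)$. Suppose that $e(U)\le\sum_{v\in U}b(v)$ for every $U\subseteq V$. Then there is a randomized rule that guesses $v(x)$ from $x$ and the restriction of $v$ to $S\setminus\{x\}$, whose mistake probabilities $p(v,x)$ satisfy*
$$\sum_{x\in S}p(v,x)\le b(v)\qquad\text{for every }v\in V.$$
*If $b$ is integer valued, the rule can be deterministic.*

*Proof.* Form a network with a source, a sink, a vertex for each node of $V$, and a vertex for each pair $(x,L)$ with $L$ an $x$-line of $V$. Join the source to $(x,L)$ with capacity $|L|-1$. Join $(x,L)$ to each $v\in L$ with capacity 1. Join each $v$ to the sink with capacity $b(v)$.

Consider a cut, and let $U$ be the set of nodes of $V$ on its source side. The cut arcs incident with $(x,L)$ have total capacity at least

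$$\min\{|L|-1,\ |L\setminus U|\}=|L|-1-\max\{|L\cap U|-1,\ 0\}.$$

So the cut has capacity at least $e(V)-e(U)+\sum_{v\in U}b(v)\ge e(V)$. By the max-flow/min-cut theorem, some flow saturates every arc leaving the source. It can be taken integral if $b$ is integral.

Let $p(v,x)$ be the flow into $v$ from its $x$-line $L$. The numbers $1-p(v,x)$, for $v\in L$, are nonnegative and sum to 1. The observed labels determine $L$. The rule selects a node of $L$ with these probabilities and predicts its label at $x$. It errs on $v$ with probability $p(v,x)$, and the capacity of the arc from $v$ to the sink gives the bound. ∎

**Theorem 2.1.** *Let $F_1,F_2,\dots$ be a finite or countable family of nonempty classes of functions from $X$ to $Y$. Let $w_j>0$ with $\sum_jw_j\le1$, and let $0<\beta<1$. For $f\in\bigcup_jF_j$, put*

$$B_t(f)=\frac{-\ln\sum_{j:\,f\in F_j}w_j\,\beta^{\operatorname{maxdens}_t(F_j)}}{2\ln\big(2/(1+\beta)\big)}.$$

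(i) *There is a randomized strategy $Q$ such that, for every such $f$ and every $t\ge1$,*
$$\hat{\mathbf M}_{Q,f}(t)\le\hat{\hat{\mathbf M}}_{Q,f}(t)\le\frac{B_t(f)}t.$$
*In particular, for binary labels, every $j$ and every $f\in F_j$ satisfy*
$$\hat{\hat{\mathbf M}}_{Q,f}(t)\le\frac1t\cdot\frac{\operatorname{VCdim}(F_j)\ln(1/\beta)+\ln(1/w_j)}{2\ln\big(2/(1+\beta)\big)}.$$

(ii) *There is a deterministic strategy $Q$ with $\hat{\hat{\mathbf M}}_{Q,f}(t)\le\lceil B_t(f)\rceil/t$ for every such $f$ and $t$.*

*Proof.* Write $d_j=\operatorname{maxdens}_t(F_j)$. Given $x_1,\dots,x_t$, let $S$ be the set of distinct points among them. Put $V_j=\Pi_{F_j}(S)$ and $V=\bigcup_jV_j$. For $v\in V$ define

$$W(v)=\sum_{j:\,v\in V_j}w_j\beta^{d_j},\qquad b(v)=\frac{\ln(1/W(v))}{2\ln c}.$$

For every $U\subseteq V$, Lemma 2.1 and the monotonicity of $g_\beta$ give

$$\sum_{v\in U}W(v)=\sum_jw_j\beta^{d_j}|U\cap V_j|\le\sum_jw_j\,g_\beta(U\cap V_j)\le g_\beta(U).$$

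Lemma 2.2 therefore applies to every $U\subseteq V$ and yields

$$e(U)\le\sum_{v\in U}b(v).\tag{9}$$

Fix a rule from Lemma 2.3, chosen as a function of $S$ and $t$ alone. If $x_t$ has appeared before, $Q$ repeats its label. Otherwise $Q$ applies the rule at $x_t$.

Let $v$ be the restriction of $f$ to $S$. Under a random permutation, each of the $t$ positions comes last with probability $1/t$, and repeated points cause no mistakes. The average mistake probability is thus at most $\frac1t\sum_{x\in S}p(v,x)\le b(v)/t$. Since $f\in F_j$ implies $v\in V_j$, we have $b(v)\le B_t(f)$. This proves (i). For (ii), use the capacities $\lceil b(v)\rceil$. ∎

By [P26], the last bound in (i) holds for any finite label set with the DS dimension in place of the VC dimension.

**Corollary 2.1.** *Let $F$ be a union of $N$ classes, each of VC dimension at most $d$. Then, for all $t$,*

$$\operatorname{maxdens}_t(F)\le\inf_{0<\beta<1}\frac{d\ln(1/\beta)+\ln N}{2\ln\big(2/(1+\beta)\big)}\le d+\sqrt{d\ln N}+\tfrac12\log_2N.$$

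*Consequently, some randomized strategy has permutation mistake bound at most* (3) *on $F$.*

*Proof.* The first inequality is (9) with $w_j=1/N$. For the second, let $\beta\to1$ if $N=1$, and let $\beta\to0$ if $d=0$. In the remaining cases we use the tuning inequality of [CFHHSW97, Section 4.4]. It states that for $z>0$ and $\beta=1/(1+2z+z^2/\ln2)$,

$$\frac{z^2+\ln(1/\beta)}{2\ln\big(2/(1+\beta)\big)}\le1+z+\frac{z^2}{2\ln2}.$$

Take $z=\sqrt{(\ln N)/d}$ and multiply by $d$. The strategy is obtained as in Theorem 2.1, with all capacities equal to $\operatorname{maxdens}_t(F)$. ∎

### Examples: Two Classes, and Sparse Halfspaces

**Example 2.1.** The union of any two classes of VC dimension $d$ can be predicted with mistake probability at most $(d+\sqrt{d\ln2}+\frac12)/t$. The dimension bound in (1) can be as large as $(2d+1)/t$. To see this, take the functions with at most $d$ ones together with the functions with at most $d$ zeros.

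**Example 2.2.** Let $F$ consist of the halfspaces in $\mathbf R^n$ that depend on at most $k$ coordinates. It is a union of $\binom nk$ classes of dimension $k+1$. For fixed $k$ and $n\to\infty$, Corollary 2.1 gives mistake probability at most $(\frac12+o(1))k\log_2n/t$. Since $F$ contains the monotone disjunctions of $k$ variables, its VC dimension is at least $k\lfloor\log_2(n/k)\rfloor$ [L88]. For this class, therefore,
$$\hat{\mathbf M}_{Q,F}(t)\le\Big(\frac12+o(1)\Big)\frac{\operatorname{VCdim}(F)}t,$$
uniformly in $t$.

### Nested Classes

When classes are nested, there is no need to divide weight among them. This follows from a refinement of Lemma 2.1, proved by the polynomial method of [G97, S97].

**Lemma 2.4.** *Let $U\subseteq\{0,1\}^S$ and $D:U\to\{0,1,2,\dots\}$. Suppose that each set $U_k=\{v:D(v)\le k\}$ has VC dimension at most $k$. Then $g_\beta(U)\ge\sum_{v\in U}\beta^{D(v)}$.*

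*Proof.* If $T\subseteq S$ and $|T|>k$, some pattern $\tau$ on $T$ is missing from $U_k$. The polynomial $\prod_{x\in T}(v(x)-1+\tau(x))$ then vanishes on $U_k$. This expresses the monomial on $T$ in terms of monomials of lower degree. Hence the multilinear monomials of degree at most $k$ span all real functions on $U_k$.

By successively extending bases, choose sets $\mathcal M_0\subseteq\mathcal M_1\subseteq\cdots$ such that $\mathcal M_k$ is a basis for the functions on $U_k$ and consists of monomials of degree at most $k$. Step $k$ adds one monomial for each node with $D(v)=k$.

The chosen monomials whose variables lie in $A$ are linearly independent functions on $\Pi_U(A)$. There are thus at most $|\Pi_U(A)|$ of them. A monomial added at step $k$ has all its variables in a $\beta$-random set with probability at least $\beta^k$. Taking expectations proves the lemma. ∎

**Theorem 2.2.** *For each $j$, let $F_{j,0}\subseteq F_{j,1}\subseteq\cdots$ be possibly empty classes with $\operatorname{VCdim}(F_{j,k})\le k$. Let $w_j$ and $\beta$ be as in Theorem 2.1.*

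(i) *There is a randomized strategy $Q$ such that, for all $j$, $k$, $t$ and $f\in F_{j,k}$,*
$$\hat{\hat{\mathbf M}}_{Q,f}(t)\le\frac{k\ln(1/\beta)+\ln(1/w_j)}{2t\ln c}.$$

(ii) *For a single nested sequence, there is a deterministic strategy $Q$ with $\hat{\hat{\mathbf M}}_{Q,f}(t)\le k/t$ for all $k$, $t$ and $f\in F_{1,k}$.*

*Proof.* Let $V=\bigcup_{j,k}\Pi_{F_{j,k}}(S)$. Let $D_j(v)$ be the least $k$ with $v\in\Pi_{F_{j,k}}(S)$, or $\infty$ if there is none. By Lemma 2.4 and the monotonicity of $g_\beta$, the function $W(v)=\sum_jw_j\beta^{D_j(v)}$ satisfies (5) on $V$. Part (i) now follows as in Theorem 2.1.

For one sequence of weight 1, Lemma 2.2 gives
$$e(U)\le\frac{\ln(1/\beta)}{2\ln c}\sum_{v\in U}D_1(v)\qquad\text{for every }U\subseteq V.$$
The factor in front tends to 1 as $\beta\to1$. So Lemma 2.3 applies with the integer capacities $D_1(v)$, which proves (ii). ∎

## 3. LOWER BOUNDS

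We now show that the constants above are optimal, already for binary labels and independent random points.

The construction hides one noisy expert among many useless ones, as in lower bounds for prediction with expert advice. The noise has to be produced by a deterministic target from a class of small VC dimension. We arrange this by placing the noisy points on the graph of a random polynomial. The second moment estimate in the proof is the usual soft covering argument, which goes back to [W75].

**Theorem 3.1.** *Let $0<\beta<1$ and let $n\ge9$ be an integer. Put*

$$p=\frac\beta{1+\beta},\qquad\sigma=\sqrt{n\ln n},\qquad d=\lfloor np+\sigma\rfloor,\qquad N=\big\lceil n^4c^n\beta^{np-\sigma}\big\rceil.$$

*There is a union $F$ of $N$ classes of VC dimension at most $d$, on a finite domain, such that every strategy $Q$ and every $t\ge n$ satisfy*

$$\hat{\mathbf M}_{Q,F}(t)\ge\frac{n/2-\sigma-1}t.$$

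*Proof.* Let $K$ be a finite field with $q\ge n^4$ elements. The domain consists of a special point $x_0$ and all triples $(a,b,z)\in K^2\times\{0,1\}^N$. For $1\le j\le N$ and a polynomial $\phi$ over $K$ of degree less than $d$, define

$$f_{j,\phi}(x_0)=0,\qquad f_{j,\phi}(a,b,z)=z(j)\oplus\mathbf 1[b=\phi(a)].$$

Let $F_j$ be the class obtained by fixing $j$ and varying $\phi$. Adding the fixed function $z(j)$ does not affect shattering. If $d+1$ triples were shattered, their pairs $(a,b)$ would be distinct and would all lie on the graph of one polynomial. Any graph through $d$ of these pairs would then contain the last pair as well, a contradiction. Hence $\operatorname{VCdim}(F_j)\le d$.

Define a distribution $P_\phi$ on triples as follows. Draw $a$ and $z$ uniformly, and draw a bit $\xi$ that equals 1 with probability $p$, all independently. If $\xi=1$, set $b=\phi(a)$. Otherwise draw $b$ uniformly.

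Choose $j$ and $\phi$ uniformly and independently. Draw $n$ points $(a_i,b_i,z_i)$ from $P_\phi$ and label them by $f_{j,\phi}$. We claim that the law of this labeled sample is within total variation distance $4/n^2$ of the uniform law, under which the labels are fair bits independent of the points.

Put $y_i=z_i(j)\oplus\xi_i$. These are the true labels except with probability at most $n/q$. The $a_i$ are distinct except with probability at most $\binom n2/q$. By Hoeffding's inequality, $\sum_i\xi_i\le d$ except with probability at most $n^{-2}$.

Condition on $j$ and on all the $a_i,z_i,\xi_i$, and suppose that the last two events hold. The values of a uniform polynomial of degree less than $d$ at up to $d$ distinct arguments are independent and uniform. So $(b_1,\dots,b_n)$ is conditionally uniform. Thus, at a cost of at most $2/n^2$ in total variation, we may take the labels to be the $y_i$, and the pairs $(a_i,b_i)$ to be uniform and independent of everything else.

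It remains to compare the law of $(z_i,y_i)_{i\le n}$ with the uniform law. Since $2(1-p)=c$ and $p/(1-p)=\beta$, its density with respect to the uniform law is

$$\Lambda=\frac1N\sum_{l=1}^N\Lambda_l,\qquad\Lambda_l=c^n\beta^{r_l},\qquad r_l=|\{i:y_i\ne z_i(l)\}|.$$

Under the uniform law the $\Lambda_l$ are independent and have mean 1. Let $\Lambda'_l=\Lambda_l\mathbf 1[r_l\ge np-\sigma]$, and let $\Lambda'$ be the average of the $\Lambda'_l$. By Hoeffding's inequality,

$$1-E\Lambda'=\Pr\{\operatorname{Bin}(n,p)<np-\sigma\}\le n^{-2}.$$

Also $0\le\Lambda'_l\le c^n\beta^{np-\sigma}\le N/n^4$ and $E\Lambda'_l\le1$, so $\operatorname{Var}\Lambda'\le n^{-4}$. The total variation distance is therefore

$$E\max\{1-\Lambda,0\}\le E|1-\Lambda'|\le2/n^2.$$

This proves the claim.

Now fix $t\ge n$ and put $\lambda=(n-2\sigma)/t$. Since $n\ge9$, we have $0<\lambda<1$. Draw each point from $P_\phi$ with probability $\lambda$, and let it be $x_0$ otherwise. By Bernstein's inequality, the probability that at least $n$ of the first $t-1$ points are triples is at most $\exp(-2\sigma^2/n)=n^{-2}$.

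Condition on which points are triples. This is independent of $j$ and $\phi$. If $x_t$ is a triple and there are at most $n$ triples in all, the claim shows that $Q$ errs with probability at least $\frac12-4/n^2$. Its mistake probability, averaged over $j$ and $\phi$, is thus at least

$$\frac{n-2\sigma}t\Big(1-\frac1{n^2}\Big)\Big(\frac12-\frac4{n^2}\Big)\ge\frac{n/2-\sigma-1}t.$$

Some choice of $j$ and $\phi$ attains at least this average. ∎

**Corollary 3.1.** (i) *Fix $\beta$ and let $n\to\infty$ in Theorem 3.1. Uniformly in $t\ge n$,*

$$\inf_Q\hat{\mathbf M}_{Q,F}(t)=\frac{1+o(1)}t\cdot\frac{d\ln(1/\beta)+\ln N}{2\ln c}.$$

*The ratio $(\ln N)/d$ tends to a positive limit, and every positive limit occurs for some $\beta$. In particular, neither coefficient in Theorem 2.1 can be decreased while the other is kept fixed.*

(ii) *None of the three coefficients in* (3) *can be decreased.*

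*Proof.* Let $\kappa=\ln c-p\ln(1/\beta)$. This is the relative entropy of a coin of bias $p$ with respect to a fair coin. The definitions give

$$d=np+\sigma+O(1),\qquad\ln N=n\kappa+\sigma\ln(1/\beta)+O(\ln n).\tag{10}$$

For fixed $\beta$ it follows that $d\ln(1/\beta)+\ln N=(1+o(1))\,n\ln c$. So the upper bound of Theorem 2.1, with equal weights, and the lower bound of Theorem 3.1 are both $(1+o(1))\,n/(2t)$. The ratio $(\ln N)/d$ tends to $\kappa/p$, which takes every positive value as $p$ ranges over $(0,\frac12)$. This proves (i).

For (ii), first take $\beta=1-n^{-1/4}$. Then $p=\frac12-(\frac14+o(1))n^{-1/4}$ and $\kappa=(\frac18+o(1))n^{-1/2}$. By (10),

$$d=\frac n2-\Big(\frac14+o(1)\Big)n^{3/4},\qquad\ln N=\Big(\frac18+o(1)\Big)n^{1/2}.$$

The lower bound is therefore $\big(d+(1-o(1))\sqrt{d\ln N}\big)/t$, with $\ln N=o(\sqrt{d\ln N})$ and $\sqrt{d\ln N}=o(d)$. This rules out decreasing either of the first two coefficients.

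For the third, let $n\to\infty$ and then $\beta\to0$. Then $d/n\to0$ and $(\log_2N)/n\to1$, while the lower bound is asymptotic to $n/(2t)$. ∎

## 4. CONCLUSION AND OPEN PROBLEMS

The mistake bound of [HLW94] extends to an arbitrary weighted family of target classes. In the extended bound, the dimension of a class plays the role that the loss of an expert plays in on-line prediction, with the same optimal constants. For one class about which only the VC dimension is known, the bound remains $d/t$, whose constant is optimal by [LLS01].

Two questions remain. First, Theorem 2.1 uses one value of $\beta$ for all classes, although the best value for $F_j$ depends on the ratio of $\ln(1/w_j)$ to its dimension. We do not know how closely one strategy can approach all of these separately tuned bounds. Second, for $N$ classes of dimension $d$, our network is built on as many as $N(t+1)^d$ labelings. It would be useful to know for which natural families, such as sparse halfspaces, the same constants can be attained without listing them.
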